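# An Exact Cube-Root Law for Model-Free Explore-Forward Relay Deployment under Regular Outage and Placement Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who lays a relay network along a trail seldom knows the propagation law, or where the trail will end. Chattopadhyay, Coupechoux and Kumar gave a learning algorithm for explore-forward deployment that minimizes the long-run power per step, subject to bounds on the outage and the number of relays per step. Their theorem gives no rate, and it needs continuous shadowing, Lagrange multipliers, and two constants tuned to the channel. We give an algorithm that needs no tuning and is asymptotically optimal for every i.i.d. measurement law and every feasible pair of bounds.

We then find the optimal second-order term for *regular* pairs, that is, pairs with a nondegenerate dual problem. Under log-normal shadowing and Rayleigh fading, almost every nontrivial feasible pair is regular. For a regular pair, our network almost surely meets both bounds exactly at every sufficiently large distance $x$, and its expected excess power is at most $(C^*+o(1))x^{1/3}$. No policy with expected violation $o(x^{1/3})$ has a smaller upper limit of excess power divided by $x^{1/3}$, even if it knows the law. The constant $C^*$ is given by a variational formula. When one constraint is active, it is explicit in terms of the first zero of the Airy function.

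## I. Introduction

In impromptu deployment, an agent walks away from a sink and places relays on the basis of measurements made on the way. In the *explore-forward* approach of [1], the agent measures the links from several candidate locations to the last node, and then chooses a location and a transmit power. The aim is to minimize the power per step, subject to a bound $\overline q$ on the outage per step and a bound $\overline N$ on the number of relays per step. Let $\gamma^*$ denote the optimal value.

The main result of [1] (Theorems 12 and 13) is that a two-timescale stochastic approximation solves this problem while learning the channel. It assumes that suitable multipliers exist, that shadowing has a continuous density, and that two projection constants have been chosen using prior knowledge of the channel. Its conclusion concerns limits of expectations. An actual trail ends at a finite and unknown distance $x$, and the theorem says neither whether the network built by then meets the bounds nor how much power it wastes.

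In this paper we answer both questions for large $x$. Measurements are i.i.d. across placements, as in [1].

1. We give one algorithm that solves the problem for every measurement law and every feasible pair $(\overline q,\overline N)$. Its excess power over $\gamma^*x$ is at most $\tilde O(\sqrt x)$. So is its violation, if a multiplier exists (Theorem 3).
2. For a regular pair (Definition 1), the same algorithm almost surely violates the bounds at only finitely many distances. Its expected excess power is at most $(C^*+o(1))x^{1/3}$ (Theorem 4).
3. For a regular pair, the exponent and the constant are optimal, in the sense of upper limits, among all policies with expected violation $o(x^{1/3})$ (Theorem 2). This includes policies that know the law, so learning costs nothing at this order.

For the log-normal and Rayleigh channel of [1], regularity holds at almost every nontrivial feasible pair (Theorem 1).

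### A. Related Work

Chattopadhyay, Ghosh and Kumar [2] developed learning algorithms for pure as-you-go deployment, again with asymptotic guarantees. Explore-forward deployment is an instance of renewal optimization. Without constraints, Neely [3] obtained an optimality gap of $O(k^{-1/2})$ after $k$ renewals, and $O(k^{-1}\log k)$ under strong concavity, with matching converses. With constraints and a Slater condition, he obtained convergence time $O(\epsilon^{-2})$ in [4]; see also [5]. This corresponds to excess cost and violation of order $\sqrt x$. It is the best rate we know of for constrained renewal systems.

For slotted systems with a locally quadratic dual function, Supittayapornpong and Neely [6] obtained convergence time $O(\epsilon^{-3/2})$ using restarted averages. This corresponds to our exponent, but it is an order bound for a prescribed $\epsilon$, and it allows violation of the same order. Ao et al. [7] and Chen et al. [8] study allocation with constraints at every time. For nondegenerate continuous laws, [8] obtains $O(\log^2T)$ regret by building a reserve and spending it before a known horizon $T$. Theorem 2 shows that a polylogarithmic rate is impossible in our problem, where the horizon is unknown.

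We use several known ideas. Computing multipliers from the empirical distribution follows Huang, Liu and Hao [9]. The cost of order $s^{-2}$ for holding a buffer at scale $s$ is the law of Berry and Gallager [10]. Kim and Randhawa [11] obtained a cube-root loss from a similar balance in queue pricing. Our constant is an ergodic constant of the kind studied by Lasry and Lions [12]. Our contribution is the exact constant for an unknown horizon, and its attainment without a model and with eventual exact feasibility.

### B. Organization

Section II gives the model. Section III introduces regular pairs and the constant $C^*$. The lower bound is in Section IV, and the learning algorithm and its performance are in Section V. Section VI concludes. Proofs are in the appendices.

## II. System Model and Notation

### A. Channel Model and Outage Probability

The line is divided into equal steps, and the available powers are $0<P_1<\dots<P_M$. Under Rayleigh fading, a link of $u$ steps with power $\gamma$ and shadowing $w$ has outage probability
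$$Q_{out}(u,\gamma,w)=1-e^{-c_u/(\gamma w)},$$
where $c_u>0$ accounts for path loss and the receiver threshold. We speak of the *standard channel* when, in addition, shadowing is log-normal and i.i.d. across links. Only Theorem 1 uses this form.

### B. Deployment Process and Related Notation

After placing a node, the agent skips $A\ge0$ locations and examines the next $B$. An action is a pair $a=(u,\gamma)$ with $A+1\le u\le A+B$ and $\gamma\in\{P_1,\dots,P_M\}$.

Before placing relay $k$, the agent observes the array $\omega_k$ of the outage probabilities $Q(a,\omega_k)\in[0,1]$ of all $BM$ actions. The $\omega_k$ are i.i.d. with an arbitrary law. A policy is any causal, possibly randomized, way of choosing actions. A *rule* is a randomized map from one array to an action.

Relay $k$ has link length $U_k$, power $\Gamma_k$ and outage $Q_k$. We put $S_k=U_1+\dots+U_k$ and $N_x=\max\{k:S_k\le x\}$. The history up to relay $k$ is $\mathcal F_k$.

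### C. Deployment Objective

The constrained problem of [1] is
$$\gamma^*=\inf_\pi\limsup_{x\to\infty}\frac{\mathbb E\sum_{k\le N_x}\Gamma_k}{x}\quad\text{s.t.}\quad\limsup_{x\to\infty}\frac{\mathbb E\sum_{k\le N_x}Q_k}{x}\le\overline q,\quad\limsup_{x\to\infty}\frac{\mathbb EN_x}{x}\le\overline N.\tag{1}$$
The pair $(\overline q,\overline N)$ is *feasible* if some policy meets these constraints. At a finite distance, the *excess power* and the *violation* are
$$R(x)=\mathbb E\sum_{k\le N_x}\Gamma_k-\gamma^*x,\qquad\Upsilon_x=\Big(\sum_{k\le N_x}Q_k-\overline qx\Big)^++(N_x-\overline Nx)^+.$$
The violation refers to the network actually deployed. Slack on one sample path does not offset violation on another.

Throughout, $c$ and $C$ are positive constants that may depend on the law and on $(\overline q,\overline N)$. The notation $\tilde O$ hides a power of a logarithm. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of the relevant large parameter.

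## III. Regular Constraint Pairs and the Constant $C^*$

### A. The Dual Function

For $\theta=(g,\xi)\in\mathbb R\times\mathbb R^2$, define
$$y(a,\omega)=\big(Q(a,\omega)-\overline qu,\;1-\overline Nu\big),\qquad L_\theta(a,\omega)=\gamma-gu+\xi\cdot y,\qquad\psi(\theta)=\mathbb E\min_aL_\theta(a,\omega).$$
The function $\psi$ is concave and Lipschitz. An action minimizing $L_\theta$ is *greedy at* $\theta$. This is the decision rule of [1], with $\xi=(\xi_{out},\xi_{relay})$ and $\lambda=g+\overline q\xi_1+\overline N\xi_2$. A *multiplier* is a vector $\xi^*\ge0$ with $\psi(\gamma^*,\xi^*)=0$.

**Lemma 1.** For a feasible pair, $\psi(\gamma^*,\xi)\le0$ for all $\xi\ge0$. In the interior of the set of feasible pairs, a multiplier exists.

*Proof:* See Appendix A.

**Definition 1.** A feasible pair is *regular* if it has a multiplier $\xi^*\ne0$ with the following properties. Here $\theta^*=(\gamma^*,\xi^*)$ and $I=\{i:\xi_i^*>0\}$, and $(u^*,y^*)$ are the values of $(u,y)$ under a greedy action at $\theta^*$.

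- **(R1)** $\psi$ is differentiable at $\theta^*$, and $\psi(\theta^*+e)=\nabla\psi(\theta^*)\cdot e+O(|e|^2)$.
- **(R2)** For $p$ supported on $I$, $\psi(\gamma^*,\xi^*+p)=-\frac12p^THp+o(|p|^2)$, with $H$ positive definite.
- **(R3)** $\mathbb Ey_i^*<0$ for $i\notin I$.
- **(R4)** $\Sigma=\mathbb E[y_I^*y_I^{*T}]$ is positive definite.

We write $\overline U=\mathbb Eu^*$ and $d=|I|$. Note that (R2) gives $\mathbb Ey_I^*=0$.

Let $q_0=\mathbb EQ((A+B,P_1),\omega)/(A+B)$. A feasible pair with $\overline q\ge q_0$ is *trivial*, since always choosing $(A+B,P_1)$ is then optimal.

**Theorem 1.** For the standard channel, Lebesgue-almost every feasible pair with $\overline q<q_0$ is regular.

*Proof:* See Appendix A.

### B. The Constant

For $\zeta\in(0,\infty)^d$ and positive definite $H,\Sigma$, let
$$\mathcal HV=\tfrac12\operatorname{tr}(\Sigma\nabla^2V)-\tfrac12\nabla V^TH\nabla V,\qquad\kappa(\zeta,H,\Sigma)=\sup_V\inf_{z\ge0}\big(\zeta\cdot z+\mathcal HV(z)\big).$$
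The supremum is over $V\in C^2(\mathbb R^d)$ with bounded gradient and Hessian.

**Definition 2.** For a regular pair, put
$$\zeta=\xi_I^*/3,\qquad\kappa^*=\kappa(\zeta,H,\Sigma),\qquad C^*=3\,\overline U^{-1/3}\kappa^*.$$

Let $-\mathfrak a=-2.338\ldots$ be the first zero of the Airy function $\mathrm{Ai}$.

**Lemma 2.**

(i) For $r,s,t>0$, we have $\kappa(r\zeta,sH,t\Sigma)=(r^2t^2/s)^{1/3}\kappa(\zeta,H,\Sigma)$.

(ii) We have
$$\mathfrak a\sum_i\Big(\frac{\zeta_i^2\Sigma_{ii}^2}{2dH_{ii}}\Big)^{1/3}\le\kappa\le\mathfrak a\sum_i\Big(\frac{\zeta_i^2(\Sigma H^{-1}\Sigma)_{ii}}2\Big)^{1/3}.$$

(iii) For each $\epsilon>0$, there are a compactly supported $V_0\in C^2$ and a number $K_0\ge\max_i\zeta_i$ such that $\zeta\cdot z+K_0|z^-|_1+\mathcal HV_0(z)\ge\kappa-\epsilon$ on all of $\mathbb R^d$.

*Proof:* See Appendix A.

Thus $0<C^*<\infty$. When one constraint is active, $H$ and $\Sigma$ are scalars, the bounds in (ii) coincide, and
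$$C^*=\mathfrak a\left(\frac{3(\xi_I^*)^2\Sigma^2}{2H\overline U}\right)^{1/3}.$$

## IV. A Lower Bound for All Deployment Policies

Write $y_k$ for the value of $y$ at placement $k$. We call $Z_k=-\sum_{j\le k}y_j$ the *reserve*. If $Z_{N_x}\ge0$, then $\Upsilon_x=0$.

For a regular pair, the *loss* of an action is $\Delta=L_{\theta^*}(a,\omega)-\min_{a'}L_{\theta^*}(a',\omega)\ge0$. Since $N_x+1$ is a bounded stopping time and $\psi(\theta^*)=0$, Wald's identity gives, for every policy,
$$R(x)=\mathbb E\sum_{k\le N_x+1}\Delta_k+\xi^*\cdot\mathbb EZ_{N_x}+O(1).\tag{2}$$
So a policy pays both for departing from the greedy rule and for the reserve left unused when the trail ends.

**Theorem 2.** Let $(\overline q,\overline N)$ be regular. For every $\epsilon>0$ there is $K_\epsilon<\infty$ such that every policy, including any policy that knows the law, satisfies
$$\limsup_{x\to\infty}\frac{R(x)+K_\epsilon\,\mathbb E\Upsilon_x}{x^{1/3}}\ge C^*-\epsilon.$$
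In particular, if $\mathbb E\Upsilon_x=o(x^{1/3})$, then $\limsup_xR(x)/x^{1/3}\ge C^*$.

*Proof:* See Appendix B.

## V. ExploreLimReserveLearning: Learning with Constraints on Outage and Relay Placement Rate

### A. The Algorithm

Draw independent times $T_m$, $m\ge1$, with $T_m$ uniform on $\{2^m+1,\dots,3\cdot2^{m-1}\}$. Relays before $T_1$ are placed arbitrarily. *Epoch* $m$ consists of the placements $T_m\le k<T_{m+1}$. Within it we write $n=2^m$. Thus $n<k<3n$, and the epoch has at least $n/2$ placements.

The *soft rule at* $\theta$ chooses $a$ with probability proportional to $e^{-nL_\theta(a,\omega)}$.

**Algorithm 1 (ExploreLimReserveLearning).** In epoch $m$, proceed as follows.

*Step 1 (Estimation).* Let
$$\hat\psi(\theta)=-\frac1{n^2}\sum_{j=1}^n\log\sum_ae^{-nL_\theta(a,\omega_j)}.$$
Let $\hat g$ be the unique root of $\max_{\xi\in[0,m]^2}\hat\psi(g,\xi)=0$. For $v\in\mathbb R^2$, let $\hat\xi(v)$ be the lexicographically first maximizer of $\hat\psi(\hat g,\xi)+v\cdot\xi$ over $[0,m]^2$. Put
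$$\hat I=\{i:\hat\xi_i(0)>0\},\qquad\hat\zeta=\hat\xi_{\hat I}(0)/3.$$
Let $\hat\Sigma$ be the empirical mean of $y_{\hat I}y_{\hat I}^T$ under the soft rule at $(\hat g,\hat\xi(0))$. With $f(p)=\hat\psi(\hat g,\hat\xi(0)+n^{-1/6}p)$ and coordinate vectors $e_i$, put
$$\hat H_{ij}=-n^{1/3}\big(f(e_i+e_j)-f(e_i)-f(e_j)+f(0)\big),\qquad i,j\in\hat I.$$
If $\hat I$ is empty, or if $\hat H$ or $\hat\Sigma$ is not positive definite, set $v_k=0$ throughout the epoch and use only Step 5. Otherwise, the vectors in Steps 2 and 3 are indexed by $\hat I$.

*Step 2 (Feedback law).* Put $\alpha=m^{-6}$ and $K=m^{16}$, and let
$$\chi(t)=\int_0^t\min(r^+,1)\,dr,\qquad h(z)=\hat\zeta\cdot z+K\sum_i\chi(-z_i).$$
Define
$$V(z)=\inf_w\mathbb E\int_0^\infty e^{-\alpha t}\Big(h(Y_t)+\tfrac12w_t^T\hat H^{-1}w_t\Big)dt.$$
Here $w$ is an adapted control, and $Y_t$ is $z+\int_0^tw_s\,ds$ plus a Brownian motion with covariance $\hat\Sigma$. Put
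$$\overline V=V-\min V,\qquad\mathcal X=\{\overline V\le m^5\},\qquad b(z)=-\hat H(\nabla V(z)+\alpha z).$$

*Step 3 (Steering).* Start with the offset $D_{T_m}=Z_{T_m-1}-T_m^{1/3}\mathbf 1/m$. After each placement, move each coordinate of the offset towards $0$ by $n^{-1/2}$, stopping at $0$. Put
$$X_k=k^{-1/3}(Z_{k-1}-D_k)-\mathbf 1/m,\qquad v_k=k^{-1/3}b(X_k).$$
The coordinates of $v_k$ outside $\hat I$ are zero. Note that $X_{T_m}=0$.

*Step 4 (Guard).* Suppose that $X_k\notin\mathcal X$, or that one of $\big|\sum_{j=T_m}^kv_j\big|$ and $\sum_{j=T_m}^kv_j\cdot\hat\xi(v_j)$ exceeds $m^2\sqrt n$. Then switch steering off: replace $v_k$, and all later $v_j$ of this epoch, by $0$.

*Step 5 (Placement).* Place relay $k$ by the soft rule at $(\hat g,\hat\xi(v_k))$. □

The algorithm uses only the action set, the pair $(\overline q,\overline N)$, and the measurements made in [1].

### B. Asymptotic Performance of Algorithm 1

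**Theorem 3.** For every measurement law and every feasible pair, Algorithm 1 satisfies, w.o.p.,
$$\sum_{k\le N_x}\Gamma_k\le\gamma^*x+\tilde O(\sqrt x),\qquad\Upsilon_x=O(x/\log x).$$
If a multiplier exists, then $\Upsilon_x=\tilde O(\sqrt x)$ w.o.p. These bounds also hold in expectation, and almost surely for all large $x$. In particular, Algorithm 1 solves (1).

*Proof:* See Appendix C.

**Theorem 4.** Let $(\overline q,\overline N)$ be regular. Under Algorithm 1:

(i) W.o.p. in $x$, we have $\Upsilon_{x'}=0$ for all $x'\ge x$. Hence $\mathbb E\Upsilon_x\to0$, and almost surely both bounds hold at every sufficiently large distance.

(ii) $R(x)\le(C^*+o(1))x^{1/3}$.

*Proof:* See Appendix D.

Theorems 2 and 4 together give the exact second-order term.

**Corollary 1.** For every regular pair,
$$\min_{\pi:\ \mathbb E_\pi\Upsilon_x=o(x^{1/3})}\ \limsup_{x\to\infty}\frac{R(x)}{x^{1/3}}=C^*,$$
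and Algorithm 1 attains the minimum.

**Discussion of Theorem 4:**

(i) *The exponent.* Holding the reserve at scale $s$ takes a drift of order $1/s$, and hence a loss of order $s^{-2}$ per relay. The two terms in (2) are then of orders $x/s^2$ and $s$. They balance at $s=x^{1/3}$.

(ii) *The cost of learning.* The required drift has order $k^{-1/3}$. The empirical dual problem produces it with the much smaller error $\tilde O(k^{-1/2})$.

(iii) *Early violations.* In the standard channel, all candidate links can be in deep shadow at once. So if $\overline q<1/(A+B)$, no policy can meet the outage bound surely from the first relay onwards.

(iv) *Outline of the proof.* We first control the estimates and the feedback law. We then show that $X_k$ stays in $\mathcal X$ w.o.p., which gives feasibility. Finally, we show that the law of $X_k$ is close to the invariant law of a diffusion, and evaluate both terms in (2). The random times $T_m$ make it unlikely that a given distance falls in the transient at the start of an epoch.

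## VI. Conclusion

We have shown that constrained explore-forward deployment can be learned for any i.i.d. measurement law and any feasible pair. For regular pairs, the optimal excess power subject to negligible violation is $C^*x^{1/3}$ in the sense of Corollary 1, whether or not the law is known.

The results are asymptotic. The logarithmic factors in Algorithm 1 were chosen to simplify the proofs, and the algorithm needs more computation than that of [1]. We have not studied its behaviour on short trails. The corresponding constant for pure as-you-go deployment is also left open.

## Appendix A: Regular Constraint Pairs and the Constant $C^*$

**Proof of Lemma 1.** Take a policy that meets the constraints and has objective value $g$. Let $\tau=N_x+1$. For $\xi\ge0$,
$$\psi(g,\xi)\,\mathbb E\tau\le\mathbb E\sum_{k\le\tau}L_{(g,\xi)}(a_k,\omega_k)\le o(x).$$
Since $\tau\ge x/(A+B)$, we get $\psi(g,\xi)\le0$. Now let $g\downarrow\gamma^*$.

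At an interior pair, some policy meets strictly smaller bounds. For this policy, both coordinates of $\mathbb E\sum_{k\le\tau}y_k/\mathbb E\tau$ are negative when $x$ is large. This vector is a mixture of mean vectors of rules, and these mean vectors form a convex set. Hence some rule has $\mathbb Ey<0$.

By the renewal-reward theorem, every rule with $\mathbb Ey\le0$ has $\mathbb E(\gamma-\gamma^*u)\ge0$. Lagrange duality under Slater's condition then gives $\xi^*\ge0$ with $\psi(\gamma^*,\xi^*)\ge0$. □

**Proof of Theorem 1.** For scalars $\xi,\lambda$, let $\phi(\xi,\lambda)=\mathbb E\min_a(\gamma+\xi Q-\lambda u)$. Then
$$\psi(g,\xi_1,\xi_2)=\phi(\xi_1,\,g+\overline q\xi_1+\overline N\xi_2)+\xi_2.$$

*Smoothness of $\phi$.* For powers $\gamma<\gamma'$, the difference of the two outages on one link is $e^{-t/\gamma'}-e^{-t/\gamma}$, where $t=c_u/w$ has a bounded density. This function of $t$ vanishes at $0$ and at $\infty$, and has one critical point. Call $\xi>0$ *exceptional* if $(\gamma'-\gamma)/\xi$ equals its maximum for some pair of powers. There are finitely many exceptional values.

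For $\xi,\lambda>0$, ties between actions have probability zero. So $\phi$ is $C^1$, and the greedy means $\mu(\xi,\lambda)=(\mathbb EQ,\mathbb Eu)$ equal $(\partial_\xi\phi,-\partial_\lambda\phi)$.

We claim that $\mu$ is locally Lipschitz wherever $\xi$ is not exceptional. Suppose the greedy actions at two parameter points at distance $r$ differ. Then their costs at either point differ by $O(r)$. There are two possibilities.

- The two lengths are equal. Then $t$ lies within $O(r)$ of one of at most two simple roots. This has probability $O(r)$.
- The two lengths differ. The shorter action is no worse than $(A+B,P_1)$ at one of the two points, so its outage is at most $1-\lambda/\xi$ there. On this range, its outage has a bounded density and is independent of the other link. The probability is again $O(r)$.

This proves the claim. If only $\lambda$ varies, the first possibility has probability zero. So $\mu$ is also locally Lipschitz along each exceptional line, and it maps these lines to null sets.

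We use the following consequence of Rademacher's theorem and the area formula [13, Ch. 3]. For a locally Lipschitz map from an open subset of $\mathbb R^j$ to $\mathbb R^j$, almost every value is taken only at points where the derivative exists and is nonsingular.

*The multipliers.* The feasible set is increasing in both coordinates, so its boundary is null. Take an interior pair with $\overline q<q_0$ and a multiplier $\xi^*$. Put $\lambda=\gamma^*+\overline q\xi_1^*+\overline N\xi_2^*>0$.

If $\xi_1^*=0$, the unique greedy action is $(A+B,P_1)$. Then $\partial_{\xi_1}\psi(\theta^*)>0$, contrary to Lemma 1. Hence $\xi_1^*>0$. Since $\xi^*$ maximizes $\psi(\gamma^*,\cdot)$, we have $\mathbb Ey_1^*=0$ and $\mathbb Ey_2^*\le0$, with equality if $\xi_2^*>0$.

*Case $\xi_2^*>0$.* Here $\mu(\xi_1^*,\lambda)=(\overline q/\overline N,1/\overline N)$. The right side is a diffeomorphic image of the pair. So, outside a null set of pairs, $\mu$ has a nonsingular derivative at $(\xi_1^*,\lambda)$. This gives (R1) and (R2), and (R3) is void.

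The outages have no atoms. So (R4) can fail only if $u^*=1/\overline N$ almost surely. This excludes finitely many values of $\overline N$.

*Case $\xi_2^*=0$.* Let $\lambda_0(\xi)$ be the root of $\phi(\xi,\cdot)=0$. Its derivative $\lambda_0'=\mathbb EQ/\mathbb Eu$ is locally Lipschitz away from the exceptional values. We have $\lambda=\lambda_0(\xi_1^*)$ and $\overline q=\lambda_0'(\xi_1^*)$.

So, for almost every $\overline q$, the value $\xi_1^*$ is not exceptional, and $\lambda_0''(\xi_1^*)$ exists and is nonzero. Then (R1) holds. Moreover,
$$\psi(\gamma^*,\xi_1^*+p,0)=\phi(\xi_1^*+p,\lambda+\overline qp)=\tfrac12\overline U\lambda_0''(\xi_1^*)p^2+o(p^2),$$
which gives (R2) by concavity. Property (R4) holds because the outages have no atoms.

If (R3) fails, then $(\overline q/\overline N,1/\overline N)$ lies on the curve $\xi\mapsto\mu(\xi,\lambda_0(\xi))$. This curve is locally Lipschitz off a finite set, so its image is null. □

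**Proof of Lemma 2.** (i) Substitute $(t/s)V(z/\ell)$ for $V$, with $\ell=(t^2/(rs))^{1/3}$.

(ii) For $\beta>0$, let $\varphi_i(z)=\mathrm{Ai}((2\zeta_i/\beta)^{1/3}z-\mathfrak a)$. This function vanishes at $0$, is positive on $(0,\infty)$, and satisfies
$$-\tfrac\beta2\varphi_i''+\zeta_iz\varphi_i=E_i\varphi_i,\qquad E_i=\mathfrak a(\beta\zeta_i^2/2)^{1/3}.$$

For the upper bound, take $\beta=(\Sigma H^{-1}\Sigma)_{ii}$ in coordinate $i$. Normalize $\varphi(z)=\prod_i\varphi_i(z_i)$ in $L^2$ of the orthant. For any admissible $V$, integration by parts and completion of the square give
$$\int(\zeta\cdot z+\mathcal HV)\varphi^2\le\int\Big(\zeta\cdot z\,\varphi^2+\tfrac12\nabla\varphi^T\Sigma H^{-1}\Sigma\nabla\varphi\Big)=\sum_iE_i.$$
The cross terms vanish because $\int\varphi_i\varphi_i'=0$.

For the lower bound, use $H\preceq d\operatorname{diag}(H)$ and take $\beta=\Sigma_{ii}^2/(dH_{ii})$. On the orthant, set
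$$V(z)=-\sum_i\frac{\Sigma_{ii}}{dH_{ii}}\log\big(\varphi_i(z_i+\epsilon)+\epsilon'\big),$$
and extend each summand with bounded derivatives. Then
$$\zeta\cdot z+\mathcal HV\ge\sum_i\big[(1-w_i)\zeta_iz_i+w_i(E_i-\zeta_i\epsilon)\big],\qquad w_i=\frac{\varphi_i(z_i+\epsilon)}{\varphi_i(z_i+\epsilon)+\epsilon'}.$$
As $\epsilon'\to0$, we have $w_i\to1$ uniformly on compact sets. Let $\epsilon'\to0$, and then $\epsilon\to0$.

(iii) Take $V$ within $\epsilon/2$ of the supremum. Multiply it by a smooth cutoff, at scale $\rho$, that equals $1$ on $\{|z|\le\rho\}$. The gradient and Hessian of the product $V_0$ are bounded uniformly in $\rho\ge1$. On the rest of the orthant, $\zeta\cdot z\ge c\rho$. So for large $\rho$, the function $f=\zeta\cdot z+\mathcal HV_0$ is at least $\kappa-\epsilon/2$ on the orthant.

Since $\mathcal HV_0$ is bounded and uniformly continuous, $|f(z)-f(z^+)|\le\epsilon/2+K_0|z^-|_1$ for $K_0$ large enough. □

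## Appendix B: A Lower Bound for All Deployment Policies

We first show that a nearly greedy rule nearly agrees with the greedy rule.

**Lemma 3.** Assume (R1). If a rule satisfies $\mathbb E(L_\theta-\min_aL_\theta)\le\iota$, then
$$\mathbb E|u-u^*|+\mathbb E|y-y^*|\le C(|\theta-\theta^*|+\sqrt\iota).$$

*Proof:* Put $F=(-u,y)$, $F^*=(-u^*,y^*)$ and $\delta=L_\theta-\min_aL_\theta$. Let
$$G(e)=\min_aL_{\theta^*}+F^*\cdot e-\min_aL_{\theta^*+e}.$$
Then $G\ge0$, and $\mathbb EG(e)\le C|e|^2$ by (R1). For a unit vector $e$ and $\rho>0$,
$$\min_aL_{\theta+\rho e}\le\min_aL_{\theta^*}+F^*\cdot(\theta-\theta^*)+\delta+\rho F\cdot e.$$
Applying this to $e$ and to $-e$ gives
$$\rho\,|(F-F^*)\cdot e|\le\delta+G(\theta-\theta^*+\rho e)+G(\theta-\theta^*-\rho e).$$
Take expectations, and let $\rho\downarrow|\theta-\theta^*|+\sqrt\iota$. □

**Proof of Theorem 2.** Restrict $y$ and $Z$ to the coordinates in $I$. Fix a small $\epsilon>0$, take $V_0$ and $K_0$ from Lemma 2(iii), and put $\kappa'=\kappa^*-3\epsilon$. Let $h_0$ be $\zeta\cdot z+K_0|z^-|_1$, truncated above at a large constant. Then $h_0$ is bounded and nonnegative, and $h_0+\mathcal HV_0\ge\kappa^*-\epsilon$.

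*One placement.* We claim that for all large $s$, all $z$ and all rules,
$$\mathbb E\Big[\Delta+V_0(z-y/s)-V_0(z)+\frac{u}{\overline Us^2}\big(h_0(z)-\kappa'\big)\Big]\ge\frac\epsilon{s^2}.\tag{3}$$
Expand $V_0$ to second order, with a uniform remainder $o(s^{-2})$. Split $\Delta$ as $(1-\epsilon')\Delta+\epsilon'\Delta$. Since $\mathbb E\Delta=\mathbb EL_{\theta^*}$, (R2) gives
$$\mathbb E\Big[(1-\epsilon')\Delta-\frac{\nabla V_0\cdot y}s\Big]\ge(1-\epsilon')\,\psi\Big(\gamma^*,\xi^*-\frac{\nabla V_0}{(1-\epsilon')s}\Big)=-\frac{\nabla V_0^TH\nabla V_0}{2(1-\epsilon')s^2}+o(s^{-2}).$$
In the remaining terms of order $s^{-2}$, replace $(u,y)$ by $(u^*,y^*)$. By Lemma 3, this costs at most $Cs^{-2}\sqrt{\mathbb E\Delta}\le\epsilon'\mathbb E\Delta+O(s^{-4})$.

The left side of (3) is therefore at least $s^{-2}(\mathcal HV_0+h_0-\kappa'-O(\epsilon')-o(1))$. Choosing $\epsilon'$ small proves (3).

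*Summation.* Fix $\beta\in(0,1)$. At placement $k$, put $t=S_{k-1}$, $s=(t/\overline U)^{1/3}$ and $z=Z_{k-1}/s$. Let $\Phi_{k-1}=t^{-1/3-\beta}V_0(z)$. Since $V_0$ has compact support,
$$\Phi_k-\Phi_{k-1}=t^{-1/3-\beta}\big(V_0(z-y_k/s)-V_0(z)+O(1/t)\big),$$
uniformly in $\beta$.

Apply (3) conditionally on $\mathcal F_{k-1}$, multiply by $t^{-1/3-\beta}$, and sum over $k\ge k_0$. Here $k_0$ is large and independent of $\beta$. The right side of (3) absorbs the term $O(1/t)$, and $\Phi$ is bounded. Also,
$$\sum_{k\ge k_0}U_kt^{-1-\beta}\ge\frac{(k_0(A+B))^{-\beta}}\beta.$$
Hence, as $\beta\to0$,
$$\mathbb E\sum_{k\ge k_0}\Big(t^{-1/3-\beta}\Delta_k+U_kt^{-4/3-\beta}s\,h_0(z)\Big)\ge\frac{\kappa'\overline U^{-1/3}-o(1)}\beta.\tag{4}$$

Now let
$$G(x)=\mathbb E\Big[\sum_{k\le N_x+1}\Delta_k+3\zeta\cdot Z_{N_x}+3K_0|Z_{N_x}^-|_1\Big].$$
By (2), $0\le G(x)\le R(x)+3K_0\mathbb E\Upsilon_x+O(1)$.

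The loss $\Delta_k$ occurs in $G(x)$ for every $x\ge t$. Moreover, $Z_{N_x}=Z_{k-1}$ for the $U_k$ integers $x\in[t,t+U_k)$. So, for $\beta$ small and $k_0$ large, $\sum_xx^{-4/3-\beta}G(x)$ is at least $3(1-\epsilon)$ times the left side of (4). Consequently,
$$\limsup_{x\to\infty}\frac{G(x)}{x^{1/3}}\ge\limsup_{\beta\to0}\,\beta\sum_xx^{-4/3-\beta}G(x)\ge3(1-\epsilon)(\kappa^*-3\epsilon)\overline U^{-1/3}.$$
Since $\epsilon$ is arbitrary, the theorem follows. □

## Appendix C: Performance for an Arbitrary Measurement Law

**Uniform estimation.** Put $\iota=\log(BM)/n$. For each $\omega$, the soft minimum $-n^{-1}\log\sum_ae^{-nL_\theta}$ is at most $\min_aL_\theta$. The mean of $L_\theta$ under the soft rule exceeds the soft minimum by at most $\iota$. The gradient $\nabla_\xi\hat\psi$ is the empirical mean $\hat y$ of $y$ under the soft rule.

Let $\mathcal E_m$ be the following event. For every $\theta\in[-m^2,m^2]\times[0,m+2]^2$, the empirical and true means of $\gamma$, $u$, $y_i$ and $y_iy_j$ under the soft rule at $\theta$ differ by at most $m/\sqrt n$.

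These means are $O(n)$-Lipschitz in $\theta$. Hoeffding's inequality on a grid of spacing $n^{-2}$ gives $\mathbb P(\mathcal E_m^c)\le Ce^{-cm^2}$. So $\mathcal E_m$ holds w.o.p. On this event, $|\hat\psi-\psi|=\tilde O(n^{-1/2})$ throughout the box. Since $|\hat g|\le Cm$, the box contains every parameter used by the algorithm when $m$ is large.

**Proof of Theorem 3.** Work on $\mathcal E_m$. Since $\partial_g\hat\psi\le-1$, Lemma 1 gives $\hat g\le\gamma^*+\tilde O(n^{-1/2})$.

At $\xi=\hat\xi(v)$, the optimality conditions on $[0,m]^2$ give $\xi\cdot(\hat y+v)=m|(\hat y+v)^+|_1$. The empirical mean of $L_{(\hat g,\xi)}$ is at most $\hat\psi(\hat g,\xi)+\iota\le\iota$. Let $\bar c_k$ and $\bar y_k$ be the means of $\Gamma_k-\gamma^*U_k$ and $y_k$ given $\mathcal F_{k-1}$. It follows that
$$\bar c_k+m|(\bar y_k+v_k)^+|_1\le v_k\cdot\hat\xi(v_k)+\tilde O(n^{-1/2}).$$
Sum this over any initial segment of the epoch. By the guard,
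$$\sum_k\bar c_k+m\sum_k|(\bar y_k+v_k)^+|_1\le\tilde O(\sqrt n),\qquad\Big|\sum_kv_k\Big|\le m^2\sqrt n.\tag{5}$$
Thus $\sum_k\bar c_k\le\tilde O(\sqrt n)$. Since $\bar c_k\ge-C$, both coordinates of $\sum_k\bar y_k$ are at most $Cn/m$.

If a multiplier exists, then
$$\bar c_k\ge-\xi^*\cdot\bar y_k\ge\xi^*\cdot v_k-|\xi^*|_\infty|(\bar y_k+v_k)^+|_1.$$
For $m\ge|\xi^*|_\infty+1$, (5) then improves the bound $Cn/m$ to $\tilde O(\sqrt n)$.

The epochs with $n<\sqrt x$ contain $O(\sqrt x)$ placements. W.o.p., $\mathcal E_m$ holds for all later epochs. By Azuma's inequality, all partial sums up to $k=x$ are w.o.p. within $\tilde O(\sqrt x)$ of the sums of their conditional means. Summing over epochs proves the w.o.p. bounds.

The quantities involved are always $O(x)$, so the bounds also hold in expectation. The Borel–Cantelli lemma gives the almost sure statement. □

## Appendix D: Performance for Regular Pairs

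In Subsections A to C, $m$ is large, and we condition on all the $T_j$ and on data in $\mathcal E_m$. All constants and $o(1)$ terms are uniform in this conditioning.

### A. Accuracy of the Estimates

**Lemma 4.** Let $v$ be supported on $I$, with $|v|\le n^{-1/4}$, and put $r=|v|+n^{-1/2}$. The soft rule at $\theta=(\hat g,\hat\xi(v))$ satisfies:

(a) $|\theta-\theta^*|+\mathbb E|u-u^*|+\mathbb E|y-y^*|=\tilde O(r)$;

(b) $\mathbb Ey_I=-v+O(m/\sqrt n)$;

(c) $\mathbb E\Delta\le(\frac12+o(1))v^TH^{-1}v+\tilde O(rn^{-1/2})$.

Moreover, $\hat I=I$, $\hat\zeta\to\zeta$, $\hat H\to H$, and $\hat\Sigma=\Sigma+\tilde O(n^{-1/2})$.

*Proof:* The maximum of $\psi(\gamma^*,\cdot)$ on $[0,m]^2$ is $0$. Hence $e:=\hat g-\gamma^*=\tilde O(n^{-1/2})$.

Let $p$ be supported on $I$, with $|p|\le n^{-1/5}$. Let $\bar u$ and $\bar y$ be the true means under the soft rule at $(\hat g,\xi^*+p)$. Let $u_p$ be the mean length under a greedy rule at $(\gamma^*,\xi^*+p)$. Then
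$$\mathbb E\Delta\le\psi(\hat g,\xi^*+p)+\iota+e\bar u-p\cdot\bar y\le\psi(\gamma^*,\xi^*+p)+\iota+e(\bar u-u_p)-p\cdot\bar y.$$
By (R2) and Lemma 3,
$$0\le\mathbb E\Delta\le-(\tfrac12-o(1))p^THp-p\cdot\bar y+\tilde O(n^{-1/2})(|p|+n^{-1/2}).\tag{6}$$

It follows that $p\cdot(\hat y+v)<0$ on a sphere $|p|=\rho$, for some $\rho=\tilde O(r)$. Inside this sphere, $\hat y_i<0$ for $i\notin I$, by (R3) and Lemma 3. So the maximum of $\hat\psi(\hat g,\xi)+v\cdot\xi$ over this $d$-dimensional ball is attained in its interior, at a point that satisfies the optimality conditions for $[0,m]^2$.

A differentiable concave function has the same gradient at all its maximizers over a convex set. Hence every maximizer vanishes off $I$ and has $\hat y_I=-v$. Every maximizer also lies in the ball, because the set of maximizers is convex and misses the sphere.

Together with Lemma 3, this gives (a), (b), $\hat I=I$, and the claims about $\hat\zeta$ and $\hat\Sigma$. Maximizing the first two terms on the right of (6) over $p$ gives (c).

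Finally, for $p\ge0$ with $|p|\le2n^{-1/6}$,
$$\hat\psi(\hat g,\hat\xi(0)+p)=\psi(\gamma^*,\xi^*+p)+\tilde O(n^{-1/2}).$$
So (R2) gives $\hat H\to H$. □

### B. Properties of the Feedback Law

Let $\mathcal G=\frac12\operatorname{tr}(\hat\Sigma\nabla^2)+b\cdot\nabla$.

**Lemma 5.**

(a) $V$ is convex and $C^2$. Its gradient, its Hessian, and the $\frac12$-Hölder seminorm of its Hessian are $\tilde O(1)$.

(b) $\overline V(0)\le Cm^4$. Every $z\in\mathcal X$ satisfies $|z|\le Cm^5$ and $z_i\ge-1/(4m)$.

(c) For some constant $c_0>0$, the function $\mathcal GV+\frac{c_0}2\nabla V^T\hat\Sigma\nabla V$ is at most $C$ on $\mathcal X$. It is at most $-1$ on $\mathcal X\cap\{\overline V\ge C\}$.

(d) The diffusion with generator $\mathcal G$ has an invariant law $\nu$, with $\int|z|\,d\nu\le C$. Its semigroup $\Pi_t$ maps $1$-Lipschitz functions to $Ce^{-c\alpha t}$-Lipschitz functions. Moreover,
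$$J_1:=\int\tfrac12b^T\hat H^{-1}b\,d\nu\to\frac{\kappa^*}3,\qquad J_2:=\int\zeta\cdot z\,d\nu\to\frac{2\kappa^*}3.$$

*Proof:* (a) The function $h$ is convex and $CK$-Lipschitz. It satisfies $\nabla^2h\preceq K\,\mathrm{Id}$ and $h\ge c|z|-C$. Hence $V$ is convex, coercive and $CK/\alpha$-Lipschitz.

Given a control $w$ from $z$, use the controls $w_t\mp\sqrt Ke^{-\sqrt Kt}p$ from $z\pm p$. This shows that
$$V(z+p)+V(z-p)-2V(z)\le C\sqrt K|p|^2.$$
So $V\in C^{1,1}$, and $0\preceq\nabla^2V\preceq C\sqrt K\,\mathrm{Id}$.

By dynamic programming [14, Ch. V], $V$ is a viscosity solution of
$$\alpha V=h+\tfrac12\operatorname{tr}(\hat\Sigma\nabla^2V)-\tfrac12\nabla V^T\hat H\nabla V.\tag{7}$$
Being $C^{1,1}$, it solves (7) almost everywhere. So $\operatorname{tr}(\hat\Sigma\nabla^2V)$ is bounded and Lipschitz, with constants $\tilde O(1)$.

The interior estimate for Poisson's equation [15, Ch. 4] bounds the $C^{2,1/2}$ norm on a ball by the supremum of the solution and the $C^{1/2}$ norm of the right side on a larger ball. Apply it to $V$ minus a tangent plane, after a linear change of variables. This proves (a).

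(b) Put $\kappa_m=\alpha\min V$. For some $\epsilon_m\to0$,
$$\hat\zeta\le(1+\epsilon_m)\zeta,\qquad\hat\Sigma\preceq(1+\epsilon_m)\Sigma,\qquad\hat H\succeq H/(1+\epsilon_m).$$
On the orthant, $h=\hat\zeta\cdot z$. Use the convex function $V$ as a test function in the definition of $\kappa$. Then (7) and Lemma 2(i) give
$$\kappa_m\le(1+\epsilon_m)^{5/3}\kappa^*.\tag{8}$$
On $\mathcal X$ we have $\alpha\overline V\le1/m$. So (7) and convexity give
$$\tfrac12\nabla V^T\hat H\nabla V\ge h-C\quad\text{on }\mathcal X.\tag{9}$$

Every minimizer of $V$ therefore has $h\le C$. Hence it satisfies $|z|\le C$ and $z_i\ge-Cm^{-8}$. At the origin, (7) and $\alpha V\ge\min h\ge-C$ give $|\nabla V(0)|^2\le C\sqrt K$. By convexity, $\overline V(0)\le CK^{1/4}=Cm^4$.

Now follow the steepest descent path of $V$ from a point $z\in\mathcal X$. The path stays in $\mathcal X$ and approaches the set of minimizers. The value $\overline V(z)$ is the integral of $|\nabla V|$ along it, with respect to arc length.

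By (9), $|\nabla V|\ge1$ on the part of the path outside a fixed ball. So $|z|\le m^5+C$.

Suppose that $z_i<-1/(4m)$. Then the path crosses the strip $-1/(4m)\le z_i\le-1/(8m)$, where (9) gives $|\nabla V|\ge c\sqrt K/m$. Hence $\overline V(z)\ge c\sqrt K/m^2=cm^6$, a contradiction.

(c) By (7),
$$\mathcal GV=\kappa_m+\alpha\overline V-h-\tfrac12\nabla V^T\hat H\nabla V-\alpha\nabla V^T\hat Hz.$$
On $\mathcal X$ we have $\alpha|z|\le C/m$. So, for small $c_0$, the function in (c) is at most $C-c|z|-c|\nabla V|^2$. Wherever this exceeds $-1$, both $|z|$ and $|\nabla V|$ are bounded. By convexity, so is $\overline V$.

(d) The drift $b$ is Lipschitz, and convexity gives
$$(z-z')^T\hat H^{-1}\big(b(z)-b(z')\big)\le-\alpha|z-z'|^2.$$
So two solutions driven by the same Brownian motion contract at rate $c\alpha$. This gives the bound on $\Pi_t$, and a unique invariant law $\nu$ with finite second moment.

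We have $\int\mathcal Gf\,d\nu=0$ for every $f\in C^2$ with bounded Hessian. First take $f=\frac12z^T\hat H^{-1}z$, and use $z\cdot\nabla V\ge\overline V(z)-\overline V(0)$. This gives
$$\int(\overline V+\alpha|z|^2)\,d\nu\le Cm^4.$$
Next take $f=V$. By (7) and (8),
$$J_1+\int h\,d\nu=\kappa_m+\int\Big(\alpha\overline V+\tfrac12\alpha^2z^T\hat Hz\Big)d\nu\le\kappa^*+o(1).$$
Hence $J_1$ and $\int|z|\,d\nu$ are bounded, and $J_1+J_2\le\kappa^*+o(1)$. Since $K\to\infty$, also $\int|z^-|\,d\nu\to0$.

Finally, fix $t>0$. Take $f=V_0$ from Lemma 2(iii), applied to $t\zeta$. Completing the square gives
$$\tfrac12b^T\hat H^{-1}b+\mathcal GV_0\ge\mathcal HV_0-o(1).$$
Integrate against $\nu$, and let the $\epsilon$ of Lemma 2(iii) tend to $0$. Every limit point of $(J_1,J_2)$ then satisfies $J_1+tJ_2\ge t^{2/3}\kappa^*$ for all $t>0$, with equality at $t=1$. Differentiating at $t=1$ gives $J_2=2\kappa^*/3$, and hence $J_1=\kappa^*/3$. □

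### C. The Scaled Reserve within an Epoch

Put $\eta_k=k^{-2/3}$. While steering is on, $|v_k|=\tilde O(n^{-1/3})$, so Lemma 4 applies. From Step 3,
$$X_{k+1}=X_k+\eta_k\big(b(X_k)+\tilde O(n^{-1/6})\big)+\sqrt{\eta_k}\,\varepsilon_k.\tag{10}$$
Here $\varepsilon_k=\mathbb E[y_{k,I}\mid\mathcal F_{k-1}]-y_{k,I}$ is a bounded martingale difference. Its conditional covariance is $\hat\Sigma+\tilde O(n^{-1/3})$, whether or not steering is on. The error term in (10) collects the error in Lemma 4(b), the motion of $D_k$, and the change of scale.

**Lemma 6.** W.o.p., steering is never switched off in epoch $m$.

*Proof:* Let $f=e^{c_0\overline V}$. While steering is on, Taylor's formula, (10) and Lemma 5(a),(c) give
$$\mathbb E[f(X_{k+1})\mid\mathcal F_{k-1}]=f(X_k)\Big(1+c_0\eta_k\big(\mathcal GV+\tfrac{c_0}2\nabla V^T\hat\Sigma\nabla V+o(1)\big)\Big)\le f(X_k)+1.$$
By optional stopping, the probability that the guard is triggered by leaving $\mathcal X$ is at most $(e^{Cm^4}+2n)e^{-c_0m^5}$.

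While steering is on and $X_k\in\mathcal X$, the coordinates in $I$ satisfy
$$Z_{k-1}-Z_{T_m-1}=D_k-D_{T_m}+\tilde O(n^{1/3})=O(\sqrt n).$$
Lemma 4(b) and Azuma's inequality then give $|\sum_jv_j|=O(m\sqrt n)$ w.o.p. By Lemma 4(a),
$$\sum_jv_j\cdot\hat\xi(v_j)=\xi^*\cdot\sum_jv_j+\tilde O(n^{1/3}).$$
So neither sum reaches $m^2\sqrt n$. □

For the next lemma, set $X_k=0$ once steering is off. Put $\ell=\lfloor n^{0.7}\rfloor$.

**Lemma 7.** Let $\sigma$ be a random index with $\{\sigma=k\}\in\mathcal F_{k-1}$ and $T_m\le\sigma<T_{m+1}-\ell$. For every $1$-Lipschitz $f$,
$$\Big|\mathbb Ef(X_{\sigma+\ell})-\int f\,d\nu\Big|=\tilde O(n^{-1/30}).$$

*Proof:* Divide the $\ell$ placements into blocks whose lengths lie between $n^{0.6}$ and $2n^{0.6}$. For one block, let $\tau=\sum_k\eta_k$, which has order $n^{-1/15}$. Condition on the past, and let $z$ be the state at the start of the block.

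If steering stays on, (10) shows that the state at the end of the block is
$$z+\tau b(z)+\sum_k\sqrt{\eta_k}\,\varepsilon_k,$$
up to an error of mean absolute value $\tilde O(\tau^{3/2}+\tau n^{-1/6})$. Here we use that $b$ is $\tilde O(1)$-Lipschitz, and that the mean displacement within the block is $\tilde O(\sqrt\tau)$. The diffusion started at $z$ and run for time $\tau$ has the same expansion, with an $N(0,\tau\hat\Sigma)$ vector in place of the sum.

We compare the two noise terms by Lindeberg's method. Smooth a $1$-Lipschitz test function at scale $\rho=n^{-2/15}$. Its second and third derivatives are then $O(\rho^{-1})$ and $O(\rho^{-2})$. Replace the $\varepsilon_k$ one at a time, starting from the last, by independent $N(0,\hat\Sigma)$ vectors. The total error is
$$\tilde O\big(\rho+\tau n^{-1/3}\rho^{-1}+\tau n^{-1/3}\rho^{-2}\big)=\tilde O(n^{-2/15}).$$
So one block differs from $\Pi_\tau$ by at most $\tau\,\tilde O(n^{-1/30})$ on $1$-Lipschitz functions. By Lemma 6, the paths on which steering is switched off add a negligible amount to the expectations.

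Apply this bound in each block to $\Pi_tf$, where $t$ is the sum of the $\eta_k$ over the later blocks, and telescope. By Lemma 5(d), the errors sum to $\tilde O(n^{-1/30})/\alpha=\tilde O(n^{-1/30})$.

It remains to compare $\mathbb E\,\Pi_Tf(X_\sigma)$ with $\int f\,d\nu$, where the total time $T$ has order $n^{1/30}$. By Lemma 5(b),(d), the difference is at most $\tilde O(1)e^{-c\alpha n^{1/30}}$. □

### D. Proof of Theorem 4(i)

Call epoch $j$ *good* if $\mathcal E_j$ holds and steering is never switched off in it. By Lemma 6, the epochs $\lceil m/3\rceil,\dots,m$ are all good w.o.p. Assume this.

First consider the coordinates in $I$. In a good epoch $j$,
$$Z_{k-1}=D_k+k^{1/3}(X_k+\mathbf 1/j),\qquad X_k\in\mathcal X.\tag{11}$$
So $|Z|$ grows by at most $\tilde O(2^{j/3})$ during that epoch. At the start of epoch $\lceil m/3\rceil$, it is $O(n^{1/3})$. Hence, in epochs $m-1$ and $m$,
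$$|Z_I|=\tilde O(n^{1/3}),\qquad D_k=0\ \text{ after the first }\tilde O(n^{5/6})\text{ placements of the epoch}.\tag{12}$$

In particular, the offset is zero at the end of epoch $m-1$. By (11) and Lemma 5(b),
$$Z_{T_m-1,i}\ge\frac{3T_m^{1/3}}{4m}-C.$$
Therefore $D_{k,i}\ge-T_m^{1/3}/(4m)-C$ throughout epoch $m$. Using (11) again,
$$Z_{k-1,i}\ge\frac{k^{1/3}}{2m}-C>0,\qquad i\in I.$$

For $i\notin I$, (R3) and Lemma 4(a) give $\mathbb E[y_{k,i}\mid\mathcal F_{k-1}]\le-c$ in all these epochs. By Azuma's inequality, $Z_{k-1,i}\ge cn-\tilde O(\sqrt n)>0$ throughout epoch $m$, w.o.p.

So the reserve is nonnegative throughout epoch $m$ w.o.p. A union bound over the epochs that can contain an index $N_{x'}+1$ with $x'\ge x$ proves (i). □

### E. Proof of Theorem 4(ii)

Put $k_x=x/\overline U$. By Lemma 4(a) and Azuma's inequality, w.o.p. we have $S_k=k\overline U+\tilde O(x^{2/3})$ for all $k\le2x$. Hence $N_x=k_x+\tilde O(x^{2/3})$ w.o.p. This and the other w.o.p. statements hold conditionally on the $T_j$. We bound the two terms in (2).

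*The losses.* Let $f$ be $\frac12b^T\hat H^{-1}b$, truncated above at its maximum over $\mathcal X$. This function is $\tilde O(1)$, and it is $\tilde O(1)$-Lipschitz. On $\mathcal E_m$, Lemma 4(c) gives
$$\mathbb E[\Delta_k\mid\mathcal F_{k-1}]\le(1+o(1))k^{-2/3}f(X_k)+\tilde O(k^{-5/6}).$$
With probability $1-O(k^{-0.3})$, no $T_j$ lies in $[k-k^{0.7},k]$. In that case Lemma 7 applies with $\sigma=k-\ell$. By Lemma 5(d),
$$\mathbb E\Delta_k\le(\kappa^*/3+o(1))k^{-2/3}.$$
Summing over $k\le k_x+x^{0.7}$ gives
$$\mathbb E\sum_{k\le N_x+1}\Delta_k\le(\kappa^*+o(1))k_x^{1/3}.\tag{13}$$

*The unused reserve.* The probability that some $T_j$ lies within $x^{0.9}$ of $k_x$ is $O(x^{-0.1})$. By (12), this event contributes $o(x^{1/3})$ to $\xi^*\cdot\mathbb EZ_{N_x}$.

Condition on values of the $T_j$ outside this event, and let $m$ be the epoch containing $k_x$. Let $\sigma$ be the first $k\ge k_x-x^{0.8}$ with $S_{k-1}\ge x-\ell\overline U$, capped at $\lfloor k_x+x^{0.8}\rfloor$. W.o.p., neither restriction on $k$ is active, so $S_{\sigma-1}=x-\ell\overline U+O(1)$. By Lemma 4(a) and Azuma's inequality,
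$$S_{\sigma+\ell-1}=x+\tilde O(\ell x^{-1/3}+\sqrt\ell).$$
Hence $|N_x-(\sigma+\ell-1)|\le x^{0.4}$ w.o.p.

By Lemma 4(b) and Azuma's inequality, w.o.p. $Z_I$ changes by $\tilde O(x^{0.2})$ over every run of at most $x^{0.4}$ placements in the epoch. Also $D_{\sigma+\ell}=0$ by (12). So (11) gives, w.o.p.,
$$Z_{N_x,I}=k_x^{1/3}X_{\sigma+\ell}+o(x^{1/3}).$$
Apply Lemma 7 to the function $\zeta\cdot z$, and use Lemma 5(d) and $\xi_I^*=3\zeta$. This yields
$$\xi^*\cdot\mathbb EZ_{N_x}=(2\kappa^*+o(1))k_x^{1/3}.\tag{14}$$

Substituting (13) and (14) into (2), we obtain
$$R(x)\le(3\kappa^*+o(1))\,(x/\overline U)^{1/3}=(C^*+o(1))\,x^{1/3}.\qquad\square$$
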